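# Sorting the instruments shortens the proof of the post-selection limit law in Mendelian randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Focused instrument selection admits slightly pleiotropic genetic variants into a Mendelian randomization (MR) analysis when they lower the estimated mean square error. Patel, DiTraglia, Zuber and Burgess (2021) derive the asymptotic distribution of the resulting post-selection estimator under many weak instruments. We give a short, self-contained proof of their theorem. Once the variants are sorted by the ratio of their two standard errors, one application of Kolmogorov's maximal inequality controls all of the estimators involved. An exact identity for the likelihood replaces the expansion of the score, and an explicit characteristic function replaces a multivariate Berry–Esseen bound. The proof assumes less about instrument strength than the original, and it accounts for ties between candidate sets in the limit.

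## 1 Introduction

### 1.1 Background

An MR study often has a few genetic variants that are trusted as instruments, and many more that may affect the outcome directly. Using the second group can reduce variance, but it introduces bias. Building on DiTraglia (2016), Patel et al. (2021) (henceforth PDZB) propose to estimate the asymptotic mean square error (AMSE) of each candidate instrument set, and to report the estimate from the best set.

This choice remains random in large samples, so the reported estimate is not in general asymptotically normal. PDZB's main result, their Theorem 4, identifies its asymptotic distribution. Their confidence intervals are obtained by simulating from that distribution.

### 1.2 Earlier proofs

PDZB extend the analysis of limited information maximum likelihood (LIML) in Zhao et al. (2020) (henceforth ZWHBS). They first prove consistency and then expand the score to second order. This requires bounds on 23 terms in its first derivative and 8 groups of terms in its second. Both consistency and normality of the score are completed by arguments from ZWHBS. The bias estimator has its own expansion and Lyapunov argument. For joint normality, the candidate sets are split into up to $2^K-1$ disjoint pieces, and fourth moments are computed in order to apply the bound of Bentkus (2005).

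The published version (Patel et al., 2024) concentrates on one additional set and again builds on ZWHBS. The recent account of LIML in Tse (2026) also presents the Taylor expansion argument. We know of no shorter earlier proof of PDZB's theorem.

### 1.3 Scope of this paper

Our proof rests on three observations.

1. The LIML objective is exactly a quadratic in the causal effect, except that each variant's contribution carries a weight.
2. After sorting the variants, these weights are monotone in the variant index at every value of the causal effect. Summation by parts then gives a bound that holds over the whole real line. The same bound handles existence, the rate of convergence, linearisation, and all plug-in estimates.
3. The linearised estimators are quadratic polynomials in Gaussian variables, so their joint characteristic function can be written down.

We use no result from PDZB or ZWHBS. Beyond elementary facts, the only tools are Kolmogorov's inequality, the continuous mapping theorem, Pólya's theorem and Lévy's continuity theorem. For the last three, see van der Vaart (1998, Theorem 2.3, Lemma 2.11 and Theorem 2.13).

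Several ingredients are borrowed. Splitting the data into a residual and an independent measure of instrument strength is due to Kleibergen (2002) and Moreira (2003); Wang and Kang (2019) give the summary data version. Comparing an objective at its minimiser and at the minimiser of an approximating quadratic is standard (van der Vaart, 1998, proof of Theorem 5.23). The passage from joint normality to a post-selection limit follows Hjort and Claeskens (2003) and DiTraglia (2016), and the latter also links focused selection to the Durbin–Hausman–Wu contrast. Combining summation by parts with a maximal inequality is classical, as is the characteristic function of a Gaussian quadratic. Our contribution is to show that these tools suffice here.

We write $[p]=\{1,\dots,p\}$, and $a_n=\Theta(b_n)$ if $a_n/b_n$ eventually lies between two positive constants. For random vectors, $X_n\overset{a}{\sim}Y_n$ means that $\mathbb E\psi(X_n)-\mathbb E\psi(Y_n)\to0$ for every bounded continuous $\psi$. Limits are taken as $n\to\infty$. All proofs are in the Supplementary Material below.

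## 2 Summary data and candidate instruments

### 2.1 The model

The causal effect $\theta_0$ is fixed. The number of variants $p$, the other parameters, and the instrument sets may all vary with the sample size $n$.

**Assumption 1** (summary data). *The $2p$ variables $\hat\beta_{X_j}\sim N(\beta_{X_j},\sigma_{X_j}^2)$ and $\hat\beta_{Y_j}\sim N(\theta_0\beta_{X_j}+\tau_j,\sigma_{Y_j}^2)$, $j\in[p]$, are independent. Their variances are known and are $\Theta(1/n)$, uniformly in $j$.*

**Assumption 2** (idiosyncratic pleiotropy). *$\|\tau\|_2^2=O(1/n)$, and $\tau_j=0$ for all $j$ in a known set $V$.*

**Assumption 3** (candidate sets). *$K$ is fixed, and $S_1,\dots,S_K$ are non-random, possibly overlapping subsets of $[p]\setminus V$.*

This is the setting of PDZB's proof. Their discussion also mentions growing $K$ and data-driven sets, which we take up in Section 4.2.

### 2.2 Instrument strength

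Let $\Omega_j(\theta)=\sigma_{Y_j}^2+\theta^2\sigma_{X_j}^2$ and $\Omega_j=\Omega_j(\theta_0)$. For $A\subseteq[p]$, define

$$
\eta_A=\sum_{j\in A}\frac{\beta_{X_j}^2}{\Omega_j},\qquad
\zeta_A=\sum_{j\in A}\frac{\sigma_{X_j}^2\sigma_{Y_j}^2}{\Omega_j^2},\qquad
\xi_A=2\theta_0^2\sum_{j\in A}\frac{\sigma_{X_j}^4}{\Omega_j^2},\qquad
b_A=\sum_{j\in A}\frac{\beta_{X_j}\tau_j}{\Omega_j},
$$

and $\nu_A=\eta_A+\zeta_A$. Put $S_0=\emptyset$. For $k=0,\dots,K$, let $A_k=V\cup S_k$, $\eta_k=\eta_{A_k}$, and

$$
h_k=\frac{b_{S_k}}{\eta_k},\qquad
\Delta_k=\frac{\nu_{A_k}}{\eta_k^2},\qquad
\Gamma_k=\frac{\nu_{S_k}+\xi_{S_k}+\eta_{S_k}^2\Delta_0}{\eta_k^2}. \tag{1}
$$

These are the asymptotic bias of candidate $k$, its asymptotic variance, and the asymptotic variance of its estimated bias.

**Assumption 4** (identification). *$\eta_V>0$, and $\epsilon:=\max_{0\le k\le K}\Delta_k^{1/2}\to0$.*

PDZB assume $\|\beta_X\|_2=\Theta(1)$, $\|\beta_X\|_3\to0$ and $p=O(n)$. They also rely on $\eta_V=\Theta(n)$; see their Section 3.1 and the proofs of their Theorem 3 and Lemma S.8. Some condition on $V$ is needed, since their limiting covariance is undefined when $\eta_V=0$.

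We call these four conditions the *PDZB regime*. In it, $\Delta_k=\Theta(1/n)$ for every choice of candidate sets, so Assumption 4 holds with $\epsilon=\Theta(n^{-1/2})$.

## 3 Focused instrument selection

The LIML estimator $\hat\theta_A$ is any minimiser over $\theta\in\mathbb R$ of

$$
Q_A(\theta)=\sum_{j\in A}\frac{(\hat\beta_{Y_j}-\theta\hat\beta_{X_j})^2}{\Omega_j(\theta)}.
$$

The remaining quantities are estimated from $\hat\theta_V$:

$$
\hat\eta_A=\sum_{j\in A}\frac{\hat\beta_{X_j}^2-\sigma_{X_j}^2}{\Omega_j(\hat\theta_V)},\qquad
\hat b_A=\sum_{j\in A}\frac{\hat\beta_{X_j}(\hat\beta_{Y_j}-\hat\theta_V\hat\beta_{X_j})+\hat\theta_V\sigma_{X_j}^2}{\Omega_j(\hat\theta_V)}.
$$

Replacing $\theta_0$ by $\hat\theta_V$ in $\zeta_A$ and $\xi_A$ gives $\hat\zeta_A$ and $\hat\xi_A$. Substituting these estimates into (1) gives $\hat h_k$, $\hat\Delta_k$ and $\hat\Gamma_k$. The proof shows that all of these exist with probability tending to one, and they may be set to zero otherwise.

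The estimated AMSE of candidate $k$ is

$$
\hat M_k=\hat h_k^2-\hat\Gamma_k+\hat\Delta_k .
$$

In particular, $\hat M_0=\hat\Delta_0$. The post-selection estimator is $\hat\theta_{PS}=\hat\theta_{A_{\hat k}}$, where $\hat k$ is the smallest index minimising $\hat M_k$.

## 4 Post-selection asymptotics

### 4.1 The limit law

It is convenient to build the limit from one pair of Gaussian variables per variant. Take mutually independent $G_j\sim N(b_{\{j\}},\nu_{\{j\}})$ and $R_j\sim N(0,\xi_{\{j\}})$, and set

$$
Z_k=\frac1{\eta_k}\sum_{j\in A_k}G_j,\qquad
W_k=Z_k-Z_0+\frac1{\eta_k}\sum_{j\in S_k}R_j
=\frac1{\eta_k}\Big\{\sum_{j\in S_k}(G_j+R_j)-\eta_{S_k}Z_0\Big\}. \tag{2}
$$

Both $Z_k$ and $W_k$ have mean $h_k$, and

$$
\begin{aligned}
\eta_k\eta_l\operatorname{Cov}(Z_k,Z_l)&=\nu_V+\nu_{S_k\cap S_l},\\
\eta_k\eta_l\operatorname{Cov}(W_k,Z_l)&=\nu_{S_k\cap S_l}-\eta_{S_k}\nu_V/\eta_V,\\
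\eta_k\eta_l\operatorname{Cov}(W_k,W_l)&=\nu_{S_k\cap S_l}+\xi_{S_k\cap S_l}+\eta_{S_k}\eta_{S_l}\nu_V/\eta_V^2 .
\end{aligned} \tag{3}
$$

Thus $\operatorname{Var}Z_k=\Delta_k$ and $\operatorname{Var}W_k=\Gamma_k$. The vector $(Z_0,Z_1-h_1,\dots,Z_K-h_K,W_1-h_1,\dots,W_K-h_K)$ is PDZB's $U\sim N(0,\Sigma)$.

**Lemma 1** (Joint normality). *Under Assumptions 1–4,*

$$
\epsilon^{-1}\big(\hat\theta_{A_k}-\theta_0,\ \hat h_k\big)_{k=0}^K\ \overset{a}{\sim}\ \epsilon^{-1}\big(Z_k,\ W_k\big)_{k=0}^K .
$$

Let $M_k=W_k^2-\Gamma_k+\Delta_k$, and let $k^*$ be the smallest index minimising $M_k$.

**Theorem 1** (Limit law of the post-selection estimator). *Under Assumptions 1–4,*

$$
\epsilon^{-1}(\hat\theta_{PS}-\theta_0)\ \overset{a}{\sim}\ \epsilon^{-1}Z_{k^*}.
$$

*If also $\min_k\Delta_k=\Theta(\epsilon^2)$, as in the PDZB regime, then*

$$
\sup_{z\in\mathbb R}\big|\mathbb P(\hat\theta_{PS}-\theta_0\le z)-\mathbb P(Z_{k^*}\le z)\big|\to0. \tag{4}
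$$

In PDZB's notation, $Z_{k^*}=\omega_V^*U_1+\sum_{k=1}^K\omega_k^*(U_{k+1}+h_k)$, where we read the weights as indicators of the single AMSE-minimising candidate, following the description in their Section 4.3. Theorem 1 therefore contains their Theorem 4. It does not require $\Sigma$ to be nonsingular or to converge after rescaling.

The proof never uses $\tau_j=0$ on $V$, which serves only to identify the means in (2) as $h_k$. Taking $K=0$ and any non-random set $A$ in place of $V$ gives

$$
\frac{\eta_A}{\sqrt{\nu_A}}\Big(\hat\theta_A-\theta_0-\frac{b_A}{\eta_A}\Big)\xrightarrow{D}N(0,1)
\qquad\text{whenever } |A|/\eta_A^2\to0 .
$$

This recovers Theorem 2 of PDZB and Theorem 3.2 of ZWHBS, with no condition on $\|\beta_X\|_3$.

### 4.2 Growing and data-driven candidate lists

In the PDZB regime, let $\mathcal D_n(K)$ be the largest value of the distance in (4) over all lists of $K$ sets. Applying Theorem 1 to the worst list for each $n$ shows that $\mathcal D_n(K)\to0$ for every $K$. By a diagonal argument, (4) continues to hold when $K\to\infty$ slowly enough. It also holds conditionally for sets formed from independent data.

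Some restriction of this kind is unavoidable. The next result plays no part in the proof of Theorem 1.

**Proposition 1** (Unrestricted lists). *In the PDZB regime, if $K$ may grow arbitrarily fast, then $\hat\theta_{PS}$ can be inconsistent while $Z_{k^*}=O_P(n^{-1/2})$. The same can happen with $K=1$ if $S_1$ may depend arbitrarily on the data.*

## 5 Conclusion

The limit law for focused instrument selection follows from an algebraic identity, a maximal inequality and a Gaussian integral. The argument works because each variant's weight depends on that variant only through its variance ratio, so a single ordering serves for all values of the causal effect. It also shows that instrument strength need not be spread evenly across variants. It is enough that the asymptotic variances of the candidate estimators tend to zero.

## References

Bentkus, V. (2005). A Lyapunov-type bound in $R^d$. *Theory of Probability and Its Applications* 49(2).

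DiTraglia, F. J. (2016). Using invalid instruments on purpose: Focused moment selection and averaging for GMM. *Journal of Econometrics* 195(2), 187–208.

Hjort, N. L. and G. Claeskens (2003). Frequentist model average estimators. *Journal of the American Statistical Association* 98(464), 879–899.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70(5), 1781–1803.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71(4), 1027–1048.

Patel, A., F. J. DiTraglia, V. Zuber, and S. Burgess (2021). Selection of invalid instruments can improve estimation in Mendelian randomization. *arXiv:2107.01513*, original version. Our theorem and section numbers refer to this version.

Patel, A., F. J. DiTraglia, V. Zuber, and S. Burgess (2024). Selecting invalid instruments to improve Mendelian randomization with two-sample summary data. *Annals of Applied Statistics* 18(2), 1729–1749.

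Tse, J. (2026). Comparing two-sample IV estimators under weak instruments. *arXiv:2611.19690*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, S. and H. Kang (2019). Weak-instrument robust tests in two-sample summary-data Mendelian randomization. *arXiv:1909.06950*.

Zhao, Q., J. Wang, G. Hemani, J. Bowden, and D. S. Small (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Annals of Statistics* 48(3), 1742–1769.

---

# Supplementary Material: Proofs

## Notation

Define the constants

$$
a_j=\frac{\beta_{X_j}}{\sqrt{\Omega_j}},\qquad
t_j=\frac{\tau_j}{\sqrt{\Omega_j}},\qquad
d_j=\frac{\sigma_{X_j}^2}{\Omega_j},\qquad
c_j=\theta_0d_j,\qquad
s_j=\frac{\sigma_{X_j}\sigma_{Y_j}}{\Omega_j}.
$$

Then $d_j=c_j^2+s_j^2$, $G_j\sim N(a_jt_j,\,a_j^2+s_j^2)$ and $R_j\sim N(0,2c_j^2)$. By Assumptions 1 and 2, $d_j$ and $s_j$ are $\Theta(1)$ uniformly in $j$, and $\|t\|_2=O(1)$. Hence $\zeta_A=\Theta(|A|)$ and $\xi_A=O(|A|)$, so the definition of $\epsilon$ gives

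$$
1/\eta_k\le\epsilon^2,\qquad \eta_k+|A_k|=O(\epsilon^2\eta_k^2),\qquad \Gamma_k=O(\epsilon^2). \tag{S.1}
$$

Let $u_j=(\hat\beta_{Y_j}-\theta_0\hat\beta_{X_j})/\sqrt{\Omega_j}$ and $x_j=\hat\beta_{X_j}/\sqrt{\Omega_j}$. These have variances $1$ and $d_j$ and covariance $-c_j$. We can therefore write

$$
u_j=t_j+e_j,\qquad x_j=a_j-c_je_j+s_jf_j,
$$

where all the $e_j$ and $f_j$ are independent standard normal variables. Put

$$
g_j=u_j(x_j+c_ju_j)=(t_j+e_j)(a_j+c_jt_j+s_jf_j),\qquad
r_j=c_j(1-u_j^2),\qquad
q_j=x_j^2-d_j-a_j^2 .
$$

Define $\tilde Z_k$ and $\tilde W_k$ by (2), with $(g_j,r_j)$ in place of $(G_j,R_j)$.

Finally, label the variants so that $d_1\le\dots\le d_p$. For every $\theta$, the positive weights

$$
\rho_j(\theta)=\frac{\Omega_j}{\Omega_j(\theta)}=\frac1{1+(\theta^2-\theta_0^2)d_j}
$$

are then monotone in $j$. By Assumption 1, there is a constant $C$ such that, for all $j$ and $\theta$,

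$$
C^{-1}\le(1+\theta^2)\rho_j(\theta)\le C,\qquad |\rho_j(\theta)-1|\le C|\theta^2-\theta_0^2|. \tag{S.2}
$$

## The limit law

**Lemma S.1** (Weighted sums). *Let $A\subseteq A_k$ be non-random, let $y_j$ stand for one of $g_j$, $r_j$, $q_j$ or $d_j(1-u_j^2)$, and put $Y(\theta)=\eta_k^{-1}\sum_{j\in A}\rho_j(\theta)y_j$. Then*

$$
\sup_{\theta\in\mathbb R}\,(1+\theta^2)|Y(\theta)|=O_P(\epsilon),
$$

*and $Y(\tilde\theta)=Y(\theta_0)+o_P(\epsilon)$ for every random $\tilde\theta\xrightarrow{P}\theta_0$.*

*Proof.* Each $y_j$ is a quadratic polynomial in $(e_j,f_j)$ with coefficients $O(1+|a_j|)$. So the $y_j$ are independent, and their variances sum to $O(|A_k|+\eta_k)=O(\epsilon^2\eta_k^2)$. In the four cases their means are $a_jt_j+c_jt_j^2$, $-c_jt_j^2$, $0$ and $-d_jt_j^2$. By Cauchy–Schwarz, $\sum_{j\in A}|\mathbb Ey_j|=O(\sqrt{\eta_k}+1)=O(\epsilon\eta_k)$.

Kolmogorov's inequality states that the largest absolute partial sum of independent centred variables exceeds $z$ with probability at most their total variance divided by $z^2$. Hence

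$$
B:=\max_{i\le p}\Big|\eta_k^{-1}\sum_{j\in A,\ j\le i}y_j\Big|=O_P(\epsilon).
$$

For every monotone sequence $(w_j)$, summation by parts gives the pathwise bound

$$
\Big|\eta_k^{-1}\sum_{j\in A}w_jy_j\Big|\le B\Big(|w_p|+\sum_{j<p}|w_{j+1}-w_j|\Big)\le3B\max_j|w_j| .
$$

Take $w_j=\rho_j(\theta)$ for the first claim and $w_j=\rho_j(\tilde\theta)-1$ for the second, and apply (S.2). $\square$

**Lemma S.2** (Linearisation). *For each $k$:*

*(i) $\hat\theta_{A_k}$ exists with probability tending to one, and $\hat\theta_{A_k}-\theta_0=\tilde Z_k+o_P(\epsilon)=O_P(\epsilon)$;*

*(ii) $\hat h_k=\tilde W_k+o_P(\epsilon)$, and both $\hat\Delta_k-\Delta_k$ and $\hat\Gamma_k-\Gamma_k$ are $o_P(\epsilon^2)$.*

*Proof. Part (i).* Write $Q=Q_{A_k}$ and $\delta=\theta-\theta_0$. The $j$-th term of $Q(\theta)$ is $\rho_j(\theta)(u_j-\delta x_j)^2$. Since $1/\rho_j(\theta)=1+2c_j\delta+d_j\delta^2$,

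$$
\rho_j(\theta)(u_j-\delta x_j)^2-u_j^2=\rho_j(\theta)\big\{\delta^2(x_j^2-d_ju_j^2)-2\delta g_j\big\}.
$$

Summing over $j$ gives the exact identity

$$
\frac{Q(\theta)-Q(\theta_0)}{\eta_k}=\delta^2H(\theta)-2\delta\,T(\theta), \tag{S.3}
$$

where

$$
H(\theta)=\frac1{\eta_k}\sum_{j\in A_k}\rho_j(\theta)\big\{a_j^2+q_j+d_j(1-u_j^2)\big\},\qquad
T(\theta)=\frac1{\eta_k}\sum_{j\in A_k}\rho_j(\theta)g_j .
$$

As $\sum_{j\in A_k}a_j^2=\eta_k$, Lemma S.1 and (S.2) show that, uniformly in $\theta$,

$$
(1+\theta^2)H(\theta)\ge C^{-1}-O_P(\epsilon),\qquad (1+\theta^2)|T(\theta)|=O_P(\epsilon).
$$

With probability tending to one, every $\theta$ with $Q(\theta)\le Q(\theta_0)$ therefore satisfies $|\delta|\le2\sup(|T|/H)=O_P(\epsilon)$. Since $Q$ is continuous, a minimiser exists, and $\hat\theta_{A_k}-\theta_0=O_P(\epsilon)$.

At any random $\theta=\theta_0+O_P(\epsilon)$, Lemma S.1 and (S.2) give $H(\theta)=1+o_P(1)$ and $T(\theta)=\tilde Z_k+o_P(\epsilon)$, where $\tilde Z_k=T(\theta_0)=O_P(\epsilon)$. At such a point, (S.3) equals

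$$
(\delta-\tilde Z_k)^2-\tilde Z_k^2+o_P(\epsilon^2).
$$

The inequality $Q(\hat\theta_{A_k})\le Q(\theta_0+\tilde Z_k)$ now reads $(\hat\theta_{A_k}-\theta_0-\tilde Z_k)^2\le o_P(\epsilon^2)$.

*Part (ii).* Let $\hat\rho_j=\rho_j(\hat\theta_V)$. By Part (i) and (S.2), $\max_j|\hat\rho_j-1|=o_P(1)$. For $A=S_k$ or $A=A_k$, Lemma S.1 gives

$$
\hat\eta_A=\sum_{j\in A}\hat\rho_j(a_j^2+q_j)=\eta_A+o_P(\eta_k).
$$

Also, $\hat\zeta_A=\sum_{j\in A}\hat\rho_j^2s_j^2$ and $\hat\xi_A=2\hat\theta_V^2\sum_{j\in A}\hat\rho_j^2d_j^2$ are within $o_P(|A_k|)$ of $\zeta_A$ and $\xi_A$. By (S.1), all three errors are $o_P(\epsilon^2\eta_k^2)$. Substitution into (1) proves the claim for $\hat\Delta_k$, including $k=0$, and then the claim for $\hat\Gamma_k$.

Finally, $x_ju_j+c_j=g_j+r_j$, so the definition of $\hat b_{S_k}$ becomes

$$
\hat b_{S_k}=\sum_{j\in S_k}\hat\rho_j(g_j+r_j)-(\hat\theta_V-\theta_0)\,\hat\eta_{S_k}.
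$$

By Lemma S.1, Part (i) and the last expression in (2), this is $\eta_k\{\tilde W_k+o_P(\epsilon)\}$, with $\tilde W_k=O_P(\epsilon)$. Divide by $\hat\eta_k=\eta_k\{1+o_P(1)\}$. $\square$

**Proof of Lemma 1 (Joint normality).**

Any fixed linear combination of the entries of $(\tilde Z,\tilde W)/\epsilon$ has the form $\sum_j(\lambda_jg_j+\mu_jr_j)$. The coefficients are non-random, and by (S.1) they are uniformly $O(1/(\epsilon\eta_V))=O(\epsilon)$. Put

$$
(\alpha_j,\kappa_j,\gamma_j)=(\lambda_ja_j,\ \lambda_js_j,\ -\mu_jc_j).
$$

The same combination of $(Z,W)/\epsilon$ is normal, with mean $m=\sum_j\alpha_jt_j$ and variance $v=\sum_j(\alpha_j^2+\kappa_j^2+2\gamma_j^2)$. Here $v=O(1)$, because $\Delta_k$ and $\Gamma_k$ are $O(\epsilon^2)$. By Cauchy–Schwarz,

$$
m^2\le\|t\|_2^2\,v. \tag{S.4}
$$

Multiplying out $g_j$ and $r_j$,

$$
\begin{aligned}
\sum_j(\lambda_jg_j+\mu_jr_j)=m&+\sum_j\big\{\alpha_je_j+\kappa_je_jf_j+\gamma_j(e_j^2-1)\big\}\\
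&+\sum_jt_j\big\{(\lambda_j-\mu_j)c_jt_j+(\lambda_j-2\mu_j)c_je_j+\lambda_js_jf_j\big\}.
\end{aligned}
$$

The last sum has mean and standard deviation $O(\epsilon)$, so it is negligible. For a term of the first sum, integrate over $f$ and then over $e$. With $D=1+\kappa^2-2i\gamma$,

$$
\begin{aligned}
\mathbb E\exp\big[i\{\alpha e+\kappa ef+\gamma(e^2-1)\}\big]
&=\exp\Big\{-i\gamma-\tfrac12\log D-\frac{\alpha^2}{2D}\Big\}\\
&=\exp\Big\{-\tfrac12(\alpha^2+\kappa^2+2\gamma^2)\big(1+O(\epsilon)\big)\Big\}.
\end{aligned}
$$

The second line uses $\kappa,\gamma=O(\epsilon)$ and $\log(1+z)=z-z^2/2+O(|z|^3)$, and it holds uniformly in $j$. The product over $j$ is $\exp(-v/2)+o(1)$.

Thus the characteristic functions of $(\tilde Z,\tilde W)/\epsilon$ and $(Z,W)/\epsilon$ differ by $o(1)$ at every point. The second vector is Gaussian with bounded mean and covariance, so every subsequence has a further subsequence along which both of these converge. Along it, the two vectors have the same weak limit, by Lévy's theorem. Lemma S.2 completes the proof. $\square$

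**Proof of Theorem 1 (Limit law of the post-selection estimator).**

As above, it suffices to work along a subsequence on which the mean and covariance of $(Z,W)/\epsilon$ converge. Call the Gaussian limit $(Z^\circ,W^\circ)$, and let $M_k^\circ=(W_k^\circ)^2-\operatorname{Var}W_k^\circ+\operatorname{Var}Z_k^\circ$. By Lemmas 1 and S.2(ii), both

$$
\Big(\frac{\hat\theta_{A_k}-\theta_0}{\epsilon},\ \frac{\hat M_k}{\epsilon^2}\Big)_{k=0}^K
\qquad\text{and}\qquad
\Big(\frac{Z_k}{\epsilon},\ \frac{M_k}{\epsilon^2}\Big)_{k=0}^K
$$

converge in distribution to $(Z_k^\circ,M_k^\circ)_{k=0}^K$. Consider the map that returns the estimate whose criterion is smallest. It is continuous at every point where candidates with equal criteria have equal estimates. We show that the limit is almost surely such a point.

Suppose that $\mathbb P(M_k^\circ=M_l^\circ)>0$. Up to an additive constant, $M_k^\circ-M_l^\circ$ is $(W_k^\circ-W_l^\circ)(W_k^\circ+W_l^\circ)$, a product of two affine functions of a standard normal vector. A nonconstant polynomial vanishes only on a null set, so one of the two factors has zero variance. However,

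$$
\operatorname{Var}(W_k^\circ+W_l^\circ)\ \ge\ \operatorname{Var}(W_k^\circ-W_l^\circ)\ \ge\ \operatorname{Var}(Z_k^\circ-Z_l^\circ).
$$

The first inequality holds because $\operatorname{Cov}(W_k,W_l)\ge0$ in (3). The second holds because the $R_j$ in (2) are independent of the $G_j$. So $Z_k^\circ-Z_l^\circ$ has zero variance, and by (S.4) it also has zero mean. Hence $Z_k^\circ=Z_l^\circ$ almost surely, as required.

By the continuous mapping theorem, $(\hat\theta_{PS}-\theta_0)/\epsilon$ and $Z_{k^*}/\epsilon$ have the same weak limit, which proves the first claim. This limit always equals one of $Z_0^\circ,\dots,Z_K^\circ$. If $\min_k\Delta_k=\Theta(\epsilon^2)$, these are nondegenerate normal variables, so the limit has no atoms. Pólya's theorem then gives (4). $\square$

## Unrestricted candidate lists

**Proof of Proposition 1.**

Let $I=[\tfrac12,1]\times[2,3]$ and $I'=[2,3]\times[\tfrac12,1]$. Choose an integer $L$ such that each rectangle has standard bivariate normal probability greater than $1/L$. Take

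$$
\theta_0=L+1,\qquad \tau=0,\qquad \sigma_{X_j}^2=\sigma_{Y_j}^2=1/n,\qquad |V|=n,\qquad p=(L+1)n .
$$

Let $\beta_{X_j}^2=2(1+\theta_0^2)/n$ on $V$ and $\beta_{X_j}=0$ elsewhere. The candidates are all $n$-element subsets of $[p]\setminus V$. This design lies in the PDZB regime, with $\eta_k=2n$ for every $k$.

*The Gaussian variable.* For $j\notin V$, write $G_j=\omega(G_j+R_j)+G_j'$, where $\omega$ is the common regression coefficient. The residuals $G_j'$ are independent of all the $W_k$, and hence of $k^*$. By (2),

$$
Z_{k^*}=Z_0+\omega W_{k^*}+\frac1{2n}\sum_{j\in S_{k^*}}G_j' .
$$

Since $M_{k^*}\le M_0$ forces $W_{k^*}^2=O(1/n)$, all three terms are $O_P(n^{-1/2})$.

*The estimator.* Put $(X_j,Y_j)=\sqrt n(\hat\beta_{X_j},\hat\beta_{Y_j})$, which is standard bivariate normal for $j\notin V$. Let $\pi_S=n^{-1}\sum_{j\in S}X_jY_j$ and $z_S=\hat\eta_S/n$. With probability tending to one, $-1\le z_S\le2L$ for all candidates. Also,

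$$
\hat b_S/n=\pi_S/(1+\hat\theta_V^2)-\hat\theta_Vz_S. \tag{S.5}
$$

From (1), $\hat M_k-\hat M_0=\hat h_k^2-2\hat\Delta_0\hat\eta_{S_k}/\hat\eta_k-\hat\xi_{S_k}/\hat\eta_k^2$. Applying Lemma S.2 to $V$ alone, we obtain, uniformly in $k\ge1$,

$$
n(\hat M_k-\hat M_0)=n\hat h_k^2-F(z_{S_k})+o_P(1),\qquad
F(z)=\frac{2n\Delta_0\,z}{2+z}+\frac{2c_1^2}{(2+z)^2}. \tag{S.6}
$$

Here $n\Delta_0\ge\tfrac12$ and $c_1^2\le\tfrac14$ do not depend on $n$. So $F$ is strictly increasing on $[-1,\infty)$ and positive on $[0,\infty)$.

With probability tending to one, $\hat\theta_V>1$ and each rectangle contains $(X_j,Y_j)$ for at least $n$ indices outside $V$. A candidate drawn from $I$ then has $\hat b_S>0$, and one drawn from $I'$ has $\hat b_S<0$. Exchanging one variant at a time yields a candidate with $\hat b_S=O_P(1)$ and $\pi_S\ge1$. By (S.5), it has $z_S\ge z_0-o_P(1)$, where $z_0=1/\{\theta_0(1+\theta_0^2)\}$.

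Compare the selected set $\hat S=S_{\hat k}$ with this candidate in (S.6). We find that $\hat k\ne0$ with probability tending to one, that $\hat b_{\hat S}=O_P(\sqrt n)$, and that $z_{\hat S}\ge z_0-o_P(1)$. By (S.5), $\pi_{\hat S}\ge1-o_P(1)$.

In this design $Q_A$ is a Rayleigh quotient of a $2\times2$ matrix whose off-diagonal entry is almost surely nonzero, so it attains its minimum. The first-order condition makes $\hat\theta_{PS}$ a root of

$$
\frac1n\sum_{j\in V\cup\hat S}\big\{(\theta^2-1)X_jY_j-\theta(Y_j^2-X_j^2)\big\},
$$

a quadratic in $\theta$ with $O_P(1)$ coefficients. At $\theta=\theta_0$, the terms in $V$ contribute $o_P(1)$, by the law of large numbers. Since $n^{-1}\sum_{j\notin V}Y_j^2\xrightarrow{P}L$, the terms in $\hat S$ contribute at least $\theta_0^2-1-\theta_0L-o_P(1)=L-o_P(1)$. Hence $\hat\theta_{PS}$ is inconsistent.

For the second claim, take $K=1$ and $S_1=\hat S$, using any $n$-element set when $\hat k=0$. The post-selection estimator is unchanged. The law of $Z_{k^*}$ given by (2) is the same for every $n$-element set, and it is $O_P(n^{-1/2})$. $\square$
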